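\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\snr}{\mathsf{snr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{Entropy-Constrained Gaussian Channel Capacity\\ at Vanishing Entropy, Uniformly in the SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the input of the scalar power-constrained Gaussian channel has entropy at most $h$, the mutual information is at most the smaller of $h$ and the Shannon capacity. We determine the least possible gap to this bound up to a factor $1+o(1)$ as $h\to0$, uniformly over all signal-to-noise ratios (SNRs). To this accuracy one input, the discrete Gaussian of entropy $h$, is optimal at all SNRs at once, even against inputs tuned to the SNR. The formula for the gap changes at two thresholds, $\snr\sim2h/3$ and $\snr\sim2h$. The relative gap peaks at the second, where its maximum is asymptotic to $1/\sqrt{\pi\log(1/h)}$.
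\end{abstract}

\section{Introduction}

We work with the real Gaussian channel $Y=\sqrt{\snr}\,X+Z$, whose noise $Z\sim\mathcal N(0,1)$ is independent of the input, and write $I(X,\snr)$ for $I(X;Y)$. When $\E[X^2]\le1$, this quantity is at most $C(\snr)=\frac12\log(1+\snr)$. To model a transmitter fed through a rate-limited link, Girish, Shamai and Telatar \cite{GST25} also bounded the input entropy, and defined
\[
C_H(h,\snr)=\sup\bigl\{I(X,\snr):\ \E[X^2]\le1,\ H(X)\le h\bigr\}.
\]
We call such inputs \emph{feasible}. A feasible input conveys no more than $h$ and no more than $C(\snr)$, so we measure it by its \emph{gap}
\begin{equation}\label{eq:gap}
\Delta(X)=\min\{h,C(\snr)\}-I(X,\snr).
\end{equation}
The least gap is $\Delta^*=\min\{h,C(\snr)\}-C_H(h,\snr)$.

The known asymptotics of $C_H$ hold one parameter fixed. If $\snr\to0$ first, then $C_H\sim\snr/2$, and good inputs are those that match Gaussian moments \cite{GST25}. If $h\to0$ or $\snr\to\infty$ first, then $C_H\sim h$, and good inputs are those with well-separated atoms \cite{CPW18,GST26}. These are different behaviours and different design rules, which suggests the following question.
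\begin{quote}
When the entropy budget is small, how does $C_H$ pass from one behaviour to the other, and must the input be adapted to the SNR along the way?
\end{quote}

We answer both parts in the limit $h\to0$. No adaptation is needed: the discrete Gaussian of entropy $h$ has gap $(1+o(1))\Delta^*$, uniformly over $\snr\in(0,\infty)$. This is much stronger than saying that its mutual information is $(1-o(1))C_H$, because $\Delta^*/C_H$ tends to zero, and is exponentially small at high SNR. We also compute $\Delta^*$ to the same accuracy. The $\snr^4$ law of \cite{GST25} holds, with an explicit constant, for $\snr=o(h/\log(1/h))$. Beyond that range all even moments contribute, and the form of the gap then changes at $\snr\sim2h/3$ and at $\snr\sim2h$.

Section~\ref{sec:results} states the results. Section~\ref{sec:pulses} proves them by analysing rare pulses in Gaussian noise. Section~\ref{sec:conc} gives some consequences and open problems.

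\subsection{Prior work}

For fixed small $h$, the bound $C(\snr)-C_H=O(\snr^4)$ is proved in \cite{GST25}, without a matching lower bound or the dependence on $h$. The same paper treats $h\to0$ at fixed SNR using the strong data processing inequalities of Calmon, Polyanskiy and Wu \cite{CPW18}.

The closest work is the sequel \cite{GST26}. It shows that for fixed $h$ the discrete Gaussian has the best high-SNR exponent among inputs that do not depend on the SNR. We take our candidate input from there, along with the comparison to a Gibbs distribution on a shifted lattice, which appears in the last case of our converse. Our converse allows the input to depend on the SNR and identifies the leading constant. For a fixed finite constellation, the high-SNR constant was found by Alvarado et al.\ \cite{ABAK14}. Under a cardinality constraint the best input does change with the SNR, from a Gauss quadrature to a uniform equally spaced constellation \cite{WV10}.

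The first-order statement $C_H\sim\min\{h,\snr/2\}$, for $h$ and $\snr$ small and comparable, is not new in substance. It follows from the all-or-nothing behaviour of sparse binary inputs described by Reeves, Xu and Zadik \cite{RXZ19}, and it is closely related to the efficiency of pulse-position modulation \cite{Gol49}. The threshold $\snr\sim2h/3$ has the same origin as the change of form of the detection boundary for sparse Gaussian mixtures \cite{Ing97,DJ04}: the second moment of a likelihood ratio becomes dominated by its large values.

\subsection{Notation}

Logarithms are natural. The standard Gaussian density and upper tail are $\varphi$ and $Q$, the binary entropy function is $h_2$, and $D(\cdot\,\|\,\cdot)$ is relative entropy. We write $x_+=\max\{x,0\}$, $x_-=(-x)_+$ and $\|f\|_k=(\E|f(Z)|^k)^{1/k}$. The notation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ and $b/a$ are bounded. The letter $c$ denotes a positive constant that may change from line to line.

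\section{Small-Entropy Characterization of $C_H$}\label{sec:results}

\subsection{One input for all SNRs}

For $q=e^{-\ell}\in(0,1)$, let $N$ be the integer-valued random variable with
\[
P_j=\Pr\{N=j\}=q^{j^2}/\Theta,\qquad \Theta=\sum_{j\in\mathbb Z}q^{j^2}.
\]
Its entropy $\ell\,\E[N^2]+\log\Theta$ increases continuously from $0$ to $\infty$ with $q$. From now on $q$ is chosen so that $H(N)=h$. The \emph{discrete Gaussian input} is $X_h=N/\sqrt{\E[N^2]}$.

\begin{theorem}\label{thm:opt}
With the gap defined in \eqref{eq:gap},
\[
\lim_{h\to0}\ \sup_{\snr>0}\ \frac{\Delta(X_h)}{\Delta^*}=1.
\]
\end{theorem}

\begin{proof}
Any sequence of pairs $(h,\snr)$ with $h\to0$ has a subsequence along which $\snr/(2h)$ converges in $[0,\infty]$. Along this subsequence, Theorem~\ref{thm:main} below shows that $\Delta(X_h)$ and $\Delta^*$ are asymptotic to the same positive quantity.
\end{proof}

\subsection{Exact asymptotics of the gap}

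The atoms of $\sqrt{\snr}\,X_h$ have spacing $A=\sqrt{\snr/\E[N^2]}$. As $h\to0$,
\begin{equation}\label{eq:param}
h=2q(\ell+1)(1+O(q)),\qquad \snr=2qA^2(1+O(q)),\qquad \ell\sim\log(1/h).
\end{equation}
Define
\[
\sigma=\frac12+\frac{\ell}{A^2},\qquad t=(1-\sigma)A=\frac A2-\frac\ell A,\qquad B(\sigma)=\frac{\pi}{\sigma(1-\sigma)\sin\pi\sigma}.
\]

\begin{theorem}\label{thm:main}
Let $h\to0$, and let $\snr>0$ vary with $h$ so that $\snr/(2h)\to\beta\in[0,\infty]$. Then both $\Delta^*$ and $\Delta(X_h)$ are asymptotic to
\begin{equation}\label{eq:main}
\begin{cases}
2q^2\bigl(\cosh (A^2)-1-\tfrac12A^4\bigr)\,Q\bigl((2-\sigma)A\bigr)&\text{if }0\le\beta\le\frac13,\\[3pt]
2B(\sigma)\,\varphi(\sigma A)/A&\text{if }\frac13<\beta\le\infty,\ \beta\ne1,\\[3pt]
2qA\bigl(\varphi(t)-|t|\,Q(|t|)\bigr)&\text{if }\beta=1.
\end{cases}
\end{equation}
\end{theorem}

Here $A^2/(2\ell)\to\beta$ and $\sigma\to\sigma_0=\frac12+\frac1{2\beta}$, so the two thresholds correspond to the poles of $B$ at $2$ and $1$. The middle expression describes $C(\snr)-C_H$ when $\beta<1$, and $h-C_H$ when $\beta>1$. For $0<\beta<\infty$, taking logarithms shows that \eqref{eq:main} equals $q^{\alpha(\beta)+o(1)}$, where
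\begin{equation}\label{eq:alpha}
\alpha(\beta)=\begin{cases}2-2\beta&\text{if }\beta\le\frac13,\\ (1+\beta)^2/(4\beta)&\text{if }\beta\ge\frac13.\end{cases}
\end{equation}

\begin{corollary}\label{cor}
The following hold as $h\to0$.
\begin{enumerate}
\item[(i)] If $\snr=o(h/\log(1/h))$, then $C(\snr)-C_H\sim\snr^4\log^2(1/h)/(48h^2)$.
\item[(ii)] If $\snr\sim2\beta h$ with $0<\beta<\infty$, then $\Delta^*=h^{\alpha(\beta)+o(1)}$.
\item[(iii)] If $\snr$ is fixed, then
\[
h-C_H\sim8q\sqrt{\frac{\pi}{\snr}}\,\exp\Bigl(-\frac{\snr}{16q}-\frac{\snr}8\Bigr),
\qquad\text{so}\qquad
\log(h-C_H)\sim-\frac{\snr}{8h}\log\frac1h.
\]
\item[(iv)] The largest relative gap, attained asymptotically at $\snr=2h$, is
\[
\sup_{\snr>0}\frac{\Delta^*}{\min\{h,C(\snr)\}}\sim\frac1{\sqrt{\pi\log(1/h)}}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) we have $A\to0$, so \eqref{eq:main} is asymptotic to $q^2A^8/12$, and we apply \eqref{eq:param}. Part (ii) is \eqref{eq:alpha}. In (iii), use $A^2=\snr/(2q)+\snr+o(1)$, $\sigma^2A^2/2=A^2/8+\ell/2+o(1)$ and $B(\frac12)=4\pi$.

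For (iv), argue along subsequences. If $\beta\ne1$, the relative gap is at most a positive power of $q$. If $\beta=1$, it is asymptotic to $\sqrt{2/\ell}\,(\varphi(t)-|t|Q(|t|))$. This is largest at $t=0$, and $\snr=2h$ gives $t\to0$.
\end{proof}

Part (iii) corrects \cite[Proposition 2(ii)]{GST25}, where the exponent, taken from \cite[Remark 2]{CPW18}, lacks the factor $\frac18$. That factor does appear in the high-SNR bound of \cite[Corollary 1]{GST26}.

\section{Rare Pulses in Gaussian Noise}\label{sec:pulses}

An input of small entropy stays at one point most of the time and occasionally sends a pulse (compare \cite[Lemma 1]{GST25}). We first analyse a single pulse. We then show that no arrangement of pulses asymptotically improves on two equally likely pulses of opposite sign. We use the following standard results.

\begin{fact}[\cite{PW25,GSV05}]\label{fact}
Let $V$ have finite variance and be independent of $Z$, and let $Y=V+Z$.
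\begin{enumerate}
\item[(i)] For a probability density $r$, we have $I(V;Y)=\E\log\frac{\varphi(Z)}{r(Y)}-D(Y\,\|\,r)$ whenever the expectation is finite. In particular, $I(V;Y)=\frac12\E[V^2]-D(Y\,\|\,Z)$. If $V$ has mean zero and variance $s$, then $C(s)-I(V;Y)=D(Y\,\|\,\sqrt{1+s}\,Z)$.
\item[(ii)] $D(Y\,\|\,Y')\ge\E[g(Y)]-\E[e^{g(Y')}-1]$ for any $Y'$ and $g$ that make both expectations finite.
\item[(iii)] $I(V,\snr)$ is nondecreasing and concave in $\snr$.
\end{enumerate}
\end{fact}

\subsection{A single pulse}

Let
\[
\Phi(x)=(1+x)\log(1+x)-x,\qquad \Psi(x)=(1+x)\log(1+x)-x\log x.
\]
On $[0,\infty)$ both functions increase from $0$; $\Phi$ is convex and $\Psi$ is concave. For a pulse of weight $m>0$ and amplitude $a>0$, put $R=me^{aZ-a^2/2}$ and
\[
G(m,a)=\E[\Phi(R)],\qquad K(m,a)=\E[\Psi(R)],\qquad M=\min\{G,K\}.
\]
We will see that $G$ measures the power that the pulse wastes, and $K$ the entropy that it wastes.

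\begin{lemma}\label{lem}
In this lemma let $\sigma=\frac12+a^{-2}\log\frac1m$ and $t=(1-\sigma)a$. Then
\[
G-K=m(ta-1),\qquad K\le 6\sqrt m\,e^{-a^2/8}/a,
\]
and $K$ is a convex function of $a^2$. Moreover, as $a\to\infty$ with $m<1$:
\begin{enumerate}
\item[(i)] if $\liminf\sigma\ge2$, then $M\sim\frac12m^2e^{a^2}Q((2-\sigma)a)$;
\item[(ii)] if $\sigma\to1$, then $M\sim ma\,(\varphi(t)-|t|Q(|t|))$;
\item[(iii)] if $\limsup\sigma<2$ and $|t|\to\infty$, then $M\sim B(\sigma)\varphi(\sigma a)/a=B(\sigma)\,m\varphi(t)/a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two integrations by parts and Euler's reflection formula give
\begin{equation}\label{eq:mellin}
\int\Psi(e^w)e^{-\sigma w}\dd w=B(\sigma)\quad(0<\sigma<1),\qquad
\int\Phi(e^w)e^{-\sigma w}\dd w=B(\sigma)\quad(1<\sigma<2).
\end{equation}
Since $\log R\sim\mathcal N(-\sigma a^2,a^2)$, exponential tilting gives
\begin{equation}\label{eq:tilt}
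\E[R^kf(\log R)]=m^ke^{k(k-1)a^2/2}\,\E\bigl[f((k-\sigma)a^2+aZ)\bigr].
\end{equation}
Taking $k=1$ yields $G-K=\E[R\log R-R]=m(ta-1)$. Taking $k=\frac12$ and bounding the Gaussian density by its maximum yields the bound on $K$, since $B(\frac12)/\sqrt{2\pi}<6$. If $T$ is a Bernoulli variable with odds $m$, then $K=(1+m)H(T\mid aT+Z)$. This is convex in $a^2$ by Fact~\ref{fact}(iii).

(i) Here $M=G$. Use \eqref{eq:tilt} with $k=2$ and $w=a(b+Z)$, where $b=(2-\sigma)a$, so that $b_+=o(a)$. We have
\[
e^{-2w}\Phi(e^w)=\tfrac12\mathbf 1\{w<0\}+O(e^{-|w|/2}).
\]
Now $\Pr\{w<0\}=Q(b)$, while $\E[e^{-|w|/2}]=O(\varphi(b_+)/a)=o(Q(b))$.

(ii) Use \eqref{eq:tilt} with $k=1$ and $w=a(t+Z)$, where $t=o(a)$. We have
\[
e^{-w}\Psi(e^w)=w_-+O(\min\{1,e^{-w/2}\}),\qquad e^{-w}\Phi(e^w)=w_++O(\min\{1,e^{w/2}\}).
\]
For $t\ge0$, the main term in $K/m$ is $\E[w_-]=a(\varphi(t)-tQ(t))\asymp a\varphi(t)/(1+t)^2$. The error is $O(Q(t)+\varphi(t)/a)$, which is of smaller order. For $t\le0$, the same argument applies to $G/m$. In each case the function evaluated is the smaller of the two, except when $0<t<1/a$, and there $|G-K|\le m=o(ma)$.

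(iii) We may assume that $\sigma$ converges. If the limit is $1$, the claim follows from (ii), because $\varphi(t)-|t|Q(|t|)\sim\varphi(t)/t^2$ and $B(\sigma)\sim(1-\sigma)^{-2}$. Otherwise, note that $\log R$ has density
\begin{equation}\label{eq:density}
a^{-1}\varphi(\sigma a)\,e^{-\sigma w-w^2/(2a^2)},
\end{equation}
and apply dominated convergence and \eqref{eq:mellin}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: achievability}

Write $s=\snr$ and $C=C(s)$. It suffices to prove the theorem along a subsequence of any given sequence, so we pass to subsequences freely. In particular, we assume that $t$ converges in $[-\infty,\infty]$. Unless other arguments are shown, $G$, $K$ and $M$ are evaluated at $(q,A)$. Define
\[
F(u)=\cosh(Au)-1-\tfrac12A^2u^2,\qquad
\Lambda=\begin{cases}2q^2F(A)&\text{if }\beta=0,\\2M&\text{if }\beta>0.\end{cases}
\]
Then $\Lambda$ is asymptotic to \eqref{eq:main}. For $\beta>0$ this is Lemma~\ref{lem}, and for $\beta=0$ it holds because $(2-\sigma)A\to-\infty$. We show here that $\Delta(X_h)\le(1+o(1))\Lambda$. In Section~\ref{sec:converse} we show that $\Delta(X)\ge(1-o(1))\Lambda$ for every sequence of feasible inputs.

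If $0<\beta\le1$, then $\alpha(\beta)<2$, and \eqref{eq:param} gives
\begin{equation}\label{eq:Ch}
q^2\ell^2=o(\Lambda),\qquad C-h=2(G-K)+O(q^2\ell^2)=2q(tA-1)+O(q^2\ell^2).
\end{equation}
Hence $t\to-\infty$ implies that eventually $C<h$ and $G<K$, and $t\to\infty$ implies the reverse inequalities. These two implications are immediate when $\beta=0$ or $\beta>1$.

\paragraph{The range $\beta=0$.}
Here $A^2=o(\ell)$. In terms of the Hermite polynomials $\mathrm{He}_n$, let
\[
f_a(y)=e^{-a^2/2}\cosh(ay)-1-\tfrac12a^2(y^2-1)=\sum_{n\ge2}\frac{a^{2n}}{(2n)!}\mathrm{He}_{2n}(y).
\]
Then $\E[f_A(u+Z)]=F(u)$ and $\|f_A\|_2^2=F(A)\ge A^8/24$. Taylor's theorem in $a$, followed by H\"older's inequality, gives
\begin{equation}\label{eq:fa}
|f_a(y)|\le ca^4(1+|y|)^4e^{|ay|},\qquad \|f_a\|_3\le ca^4e^{2a^2}.
\end{equation}
If $V$ is symmetric with variance $s$, the density of $V+Z$ divided by $\varphi$ is $1+\frac s2(y^2-1)+\E[f_V(y)]$. Call this function $g_0$ when $V$ is Gaussian, and $g_0+g_1$ when $V=AN$. Then $g_0\ge(1+s)^{-1/2}$. By \eqref{eq:fa}, $\|g_0-1\|_3=O(s)$ and
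\[
\|g_1-2P_1f_A\|_3\le cA^4\sum_{j\ge2}j^4q^{j^2}e^{2j^2A^2}+cs^2=O(q^2A^4).
\]
Thus $\|g_1\|_2^2\sim4q^2F(A)$ and $\|g_1\|_3^3=O(q^3A^{12}e^{6A^2})=o(\Lambda)$. Since $\Phi(x)\le\frac12x^2+|x|^3$ for $x\ge-1$, Fact~\ref{fact}(i) gives
\[
\Delta(X_h)=\int g_0\,\Phi(g_1/g_0)\,\varphi\le(1+s)\bigl(\tfrac12\|g_1\|_2^2+\|g_1\|_3^3\bigr)=(1+o(1))\Lambda.
\]

\paragraph{The range $\beta>0$, $A^2\le\ell$.}
Let $V$ have law $(1-p)\delta_0+\nu$, and put $R=\int e^{vZ-v^2/2}\dd\nu(v)$. The likelihood ratio of $V+Z$ to $Z$, evaluated at $Z$, is $1-p+R$. Fact~\ref{fact}(i) therefore gives
\begin{equation}\label{eq:identity}
\tfrac12\E[V^2]-I(V;V+Z)=(1-p)\,\E\Bigl[\Phi\Bigl(\frac R{1-p}\Bigr)\Bigr]+p+\log(1-p).
\end{equation}
For $V=AN$ we have $R/(1-p)=\sum_{j\ne0}R_j$, where $R_j=q^{j^2}e^{jAZ-j^2A^2/2}$. Since $\Phi''\le1$, we have $\Phi(x)\le x^2/2$ and $\Phi(x+y)\le\Phi(x)+\Phi(y)+xy$ for $x,y\ge0$. Together with $C\le s/2$, these give
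\[
\Delta(X_h)\le2G+\sum\E[R_iR_j],
\]
where the sum is over nonzero $i,j$ with $(i,j)\ne\pm(1,1)$. The term $\E[R_iR_j]=q^{i^2+j^2}e^{ijA^2}$ is at most $q^{i^2+j^2}$ if $ij<0$, and at most $q^{(i^2+j^2)/2}$ if $ij>0$. So the sum is $O(q^2)=o(\Lambda)$, while $2G=\Lambda$.

\paragraph{The range $A^2>\ell$.}
Apply $\log(1+\sum x_j)\le\sum\log(1+x_j)$ to the reciprocal of the posterior probability of $N$. This gives
\[
H(N\mid AN+Z)\le\sum_{i<j}P_i\,K\bigl(P_j/P_i,(j-i)A\bigr),
\]
where each term is symmetric in $P_i$ and $P_j$. The two pairs $\{0,\pm1\}$ contribute at most $2K$. By Lemma~\ref{lem}, the other pairs contribute at most $c(qe^{-A^2/2}+q^{5/2}e^{-A^2/8})/A$. This is $o(\Lambda)$, because restricting \eqref{eq:density} to $|w|\le1$ shows that $M\ge c\varphi(\sigma A)/A\ge cqe^{-A^2/8}/A$. Using \eqref{eq:Ch} when $\beta\le1$, we conclude that
\[
\Delta(X_h)=H(N\mid AN+Z)-(h-C)_+\le2K-2(K-G)_++o(\Lambda)=(1+o(1))\Lambda.
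\]

\subsection{Proof of Theorem~\ref{thm:main}: converse}\label{sec:converse}

Take any sequence of feasible inputs $X$, and write $\Delta=\Delta(X)$ and $I=I(X,s)$. We may assume that $\Delta\le2\Lambda$. We may also assume that $X$ has variance one: rescaling a nonconstant input upwards cannot decrease $I$, and a constant input can be replaced by $X_h$.

Let $x_0$ be the most likely value of $X$, and set
\[
V=\sqrt s\,(X-x_0),\qquad Y=V+Z,\qquad S=\operatorname{sgn}V,\qquad p=\Pr\{V\ne0\},\qquad \mu=\E[V].
\]
Write $\E'$ for expectation conditional on $V\ne0$. Let $\lambda_\pm=\Pr\{S=\pm1\}/p$, and measure the asymmetry of the pulses by
\[
\delta=\sum_\pm\lambda_\pm\log(2\lambda_\pm)\in[0,\log2].
\]
We assume that $\lambda_\pm$ and $\delta$ converge, and use the same letters for their limits. Let $\nu_\pm$ be the law of $|V|$ restricted to $\{S=\pm1\}$, a measure of mass $p\lambda_\pm$. Put $R_\pm=\int e^{vZ-v^2/2}\dd\nu_\pm(v)$.

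We record three consequences of the constraints. First, $1-p\ge e^{-h}$, so $p\to0$. Also $h_2(p)\le h<h_2(2q(1+1/\ell))$ for small $h$, and $\mu^2\le p\,\E[V^2]$. Hence
\begin{equation}\label{eq:basic}
p\le2q(1+1/\ell),\qquad \E[V^2]=2qA^2(1+O(q)),\qquad \mu=O(qA).
\end{equation}
Second, suppose that $\beta<\infty$ and $p\sim2q$. Then $H(S)/p=\ell+1-\delta+o(1)$, and \eqref{eq:param} gives
\begin{equation}\label{eq:budget}
\tfrac12\E'[V^2-A^2]=\frac s{2h}\Bigl(\frac{h-H(S)}p-\delta\Bigr)+o(1).
\end{equation}
Third, suppose that $C\le h$. Let $U=V-\mu$ and $\rho^2=24\log(1/s)$. Apply Fact~\ref{fact}(ii) to $\Delta=D(U+Z\,\|\,\sqrt{1+s}\,Z)$ with $g(y)=\frac18y^2\mathbf 1\{|y|>\rho\}$. We have $|u+Z|\ge|u|$ with probability at least $\frac12$, and $e^{g(y)}-1\le e^{3y^2/8-\rho^2/4}$. Therefore
\begin{equation}\label{eq:far}
\E[U^2;\,|U|>\rho]\le16\Delta+O(s^6)=O(\Lambda).
\end{equation}

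There are five cases. In the first two we bound a divergence from below, in the third we bound $I$ directly, and in the last two we bound $H(V\mid Y)$ from below.

\paragraph{Case 1: $\beta=0$.}
Apply Fact~\ref{fact}(ii) to the same divergence, now with $g=2q\min\{f_A,q^{-1/2}\}$ and $Y'=\sqrt{1+s}\,Z$. Since $g\le2\sqrt q$,
\[
e^g-1\le2qf_A+(2+o(1))q^2f_A^2.
\]
We have $\E[f_A(Y')]=\E[F(\sqrt s\,Z)]=O(q^2A^8)$. Also $|\E[f_A(Y')^2]-F(A)|\le\|f_A\|_3^2\,\|g_0-1\|_3=o(A^8)$. Thus
\begin{equation}\label{eq:case1}
\E[e^{g(Y')}-1]\le(1+o(1))\Lambda.
\end{equation}

We next bound $\E[g(U+Z)]$ from below. For $|u|\le\rho$, use $\min\{f_A,q^{-1/2}\}\ge f_A-q^{3/2}f_A^4$. Since $\rho^2=O(\ell+(\log\frac1A)_+)$ and $A^2=o(\ell)$, the bound \eqref{eq:fa} gives
\[
\E[f_A(u+Z)^4]\le cA^{16}\rho^{16}e^{4A\rho+16A^2}\le A^8q^{-o(1)}.
\]
For $|u|>\rho$, use $\min\{f_A(y),q^{-1/2}\}\ge-1-A^2y^2/2$ and \eqref{eq:far}. With $\mathcal E=\{V\ne0,\ |U|\le\rho\}$ and $F\ge0$, we obtain
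\[
\E[g(U+Z)]\ge2q\,\E[F(U);\mathcal E]-q^{5/2-o(1)}A^8-O(q\ell\Lambda)=2q\,\E[F(U);\mathcal E]-o(\Lambda).
\]
The function $F$ is convex in $u^2$, so $F(u)\ge F(A)+b(u^2-A^2)$ with $b=F'(A)/(2A)$. Here $F(A)\le bA^2\le c(1+A^2)F(A)$. By \eqref{eq:basic} and \eqref{eq:far},
\[
\Pr(\mathcal E)\le2q(1+1/\ell),\qquad \E[U^2;\mathcal E]\ge2qA^2(1-1/\ell).
\]
Hence $\E[F(U);\mathcal E]\ge2qF(A)-O(qbA^2/\ell)=(2-o(1))qF(A)$. So $\E[g(U+Z)]\ge(2-o(1))\Lambda$, and subtracting \eqref{eq:case1} gives $\Delta\ge(1-o(1))\Lambda$.

\paragraph{Case 2: $\beta>0$ and $t\to-\infty$.}
Here $\beta\le1$, $\Lambda=2G$ and $\rho\asymp A$. Since $\Phi$ is convex with $\Phi(0)=0$, it is superadditive and satisfies $(1-p)\Phi(x/(1-p))\ge\Phi(x)$. Also $\frac12\E[V^2]-C=O(q^2\ell^2)$. So \eqref{eq:identity}, \eqref{eq:Ch} and the symmetry of $Z$ give
\begin{equation}\label{eq:sides}
\Delta\ge\E[\Phi(R_+)]+\E[\Phi(R_-)]-o(\Lambda).
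\end{equation}
Let $\zeta(w)=\log(1+e^w)$ and $\gamma(y)=\E[\zeta(y+A(t+Z))]$. The function $\gamma$ is positive, increasing and convex. For fixed $x$, bounding $\Phi$ by its tangent at $qe^{x+AZ-A^2/2}$ gives
\begin{equation}\label{eq:dual}
\E[\Phi(R_\pm)]\ge G(qe^x,A)-qe^x\gamma(x)+\int\gamma\bigl(x+A(v-A)\bigr)\dd\nu_\pm(v).
\end{equation}

We first show that $\gamma$ is locally exponential. It is the convolution of the log-concave function $\zeta$ with a Gaussian of variance $A^2$, so $-A^{-2}\le(\log\gamma)''\le0$. With $\kappa=\gamma'(0)/\gamma(0)$, this gives
\begin{equation}\label{eq:gamma}
\gamma(y)=\gamma(0)\,e^{\kappa y+O(y^2/A^2)}.
\end{equation}
Let $W$ have density proportional to $\zeta(w)\varphi(w/A-t)$. Differentiating $\log\gamma$ at $0$ gives
\[
\kappa=\E[(\zeta'/\zeta)(W)],\qquad \E[W]=A(\kappa A+t)=A^2(\kappa+1-\sigma),\qquad \operatorname{Var}W\le A^2.
\]
The function $\zeta'/\zeta$ decreases from $1$ to $0$. By Chebyshev's inequality, $\E[W]/A\to-\infty$ therefore forces $\kappa\to1$, and $\E[W]/A\to\infty$ forces $\kappa\to0$. Applying these implications along subsequences shows that
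\[
\kappa A\to\infty,\qquad \kappa\to\kappa_0:=\min\{1,\sigma_0-1\}.
\]
Put $b=1+\kappa_0$. By \eqref{eq:gamma} and dominated convergence,
\begin{equation}\label{eq:Gx}
G(qe^x,A)=q\int_{-\infty}^xe^y\gamma(y)\dd y\sim q\gamma(0)\,e^{bx}/b.
\end{equation}

Next we claim that for fixed $x$, uniformly in $0\le v\le\rho+1$,
\begin{equation}\label{eq:tangent}
\gamma\bigl(x+A(v-A)\bigr)/\gamma(0)\ge1+\kappa x+\tfrac\kappa2(v^2-A^2)-o(1).
\end{equation}
Put $u=\kappa A(v-A)$. The left side is a convex function $n(u)$, which by \eqref{eq:gamma} tends to $e^{\kappa_0x+u}$ locally uniformly. On the right side, $\frac\kappa2(v^2-A^2)=u\,\frac{v+A}{2A}$. The factor $\frac{v+A}{2A}$ lies in $[\frac12,c]$, and it tends to $1$ when $u$ is bounded. Fix a large $T$. For $|u|\le T$, the claim follows from $e^y\ge1+y$. For $u<-T$, the right side is negative. For $u>T$, convexity gives $n(u)\ge u\,(n(T)-n(0))/T\ge1+|x|+cu$. This proves \eqref{eq:tangent}.

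Now use \eqref{eq:dual} with fixed values $x=x_\pm$ on the two sides. Discard the range $v>\rho+1$, which is allowed since $\gamma\ge0$, and insert \eqref{eq:tangent}. Then extend the integral of the right side of \eqref{eq:tangent} back to all $v$. Since $\kappa\rho^2\to\infty$, the cost of this extension is at most
\[
\kappa\gamma(0)\,\E[V^2;\,|V|>\rho+1]=O(\gamma'(0)\Lambda)=o(\Lambda),
\]
by \eqref{eq:far} and because $\gamma'(0)=\E[\zeta'(A(t+Z))]\to0$. From \eqref{eq:sides} and \eqref{eq:Gx} we obtain
\[
\frac\Delta\Lambda\ge-\frac{\kappa_0}2\sum_\pm e^{bx_\pm}+\frac{bp}{2q}\Bigl(1+\kappa\sum_\pm\lambda_\pm x_\pm+\frac\kappa2\E'[V^2-A^2]\Bigr)-o(1).
\]
The left side is at most $2$, and $\frac p{2q}\kappa\,\E'[V^2-A^2]=\kappa A^2(1-\frac p{2q}+O(q))$. Since $\kappa A^2\to\infty$, this and \eqref{eq:basic} force $p\sim2q$. We may therefore apply \eqref{eq:budget}, in which $h-H(S)\ge0$. Pass to the limit, and then let $e^{bx_\pm}\to2\lambda_\pm$. The result is
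\begin{equation}\label{eq:asym2}
\liminf\Delta/\Lambda\ge1+\kappa_0(1-b\beta)\delta=1+(\alpha(\beta)-1)\delta\ge1.
\end{equation}

\paragraph{Case 3: $t$ has a finite limit.}
Here $\beta=1$, $A^2/2=\ell+tA$ and $\Lambda\asymp qA$. Apply Fact~\ref{fact}(i) with $r(y)=(1-q)\varphi(y)+q/(\pi(1+y^2))$, for which
\[
\log\frac{\varphi(Z)}{r(Y)}\le\min\bigl\{\tfrac12V^2+VZ+2q,\ \ell+\log(\pi(1+Y^2))\bigr\}.
\]
By Jensen's inequality and \eqref{eq:basic}, $\E[\log(\pi(1+Y^2));V\ne0]=O(q\log\ell)$. Thus
\[
I\le p\,\E'\bigl[\min\{\tfrac12V^2+VZ,\ \ell\}\bigr]+o(qA).
\]
For small $h$ and every $v\ge0$,
\[
\E\bigl[\min\{\tfrac12v^2+vZ,\ \ell\}\bigr]\le\tfrac12Q(t)v^2+(1-Q(t))\ell-(A-\sqrt A)\varphi(t).
\]
Indeed, for $v\ge A-\sqrt A$, bound the minimum by its first entry when $Z<-t$ and by its second entry otherwise. For smaller $v$, the left side is at most $v^2/2$, and $\ell-v^2/2\ge A^{3/2}/2$ is much larger than $A$.

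The constant term of this bound is positive, so \eqref{eq:basic} gives
\[
I\le2q\bigl(\ell+A(tQ(t)-\varphi(t))+o(A)\bigr).
\]
Since $\min\{h,C\}=2q(\ell-At_-+o(A))$, we get $\Delta\ge2qA(\varphi(t)-|t|Q(|t|)-o(1))=(1-o(1))\Lambda$.

\paragraph{Two bounds for $t\to\infty$.}
In the remaining cases $\Lambda=2K$ and $\Delta=h-I\ge H(V\mid Y)\ge H(S\mid Y)$. Let $S_\pm=\mathbf 1\{S=\pm1\}$. Then $H(S\mid Y)\ge H(S_+\mid Y,S_-)+H(S_-\mid Y,S_+)$, and the two terms equal $(1-p)\E[\Psi(R_\pm/(1-p))]$. Since $\Psi$ is increasing,
\begin{equation}\label{eq:equiv}
\Delta\ge(1-p)\bigl(\E[\Psi(R_+)]+\E[\Psi(R_-)]\bigr).
\end{equation}
Put $\bar\sigma=1-\sigma=t/A$, and for fixed $x$ define
\[
k_x(u)=\frac{K\bigl(qe^x,\sqrt{A^2+2u/\bar\sigma}\,\bigr)}{e^xK(q,A)}.
\]
In Lemma~\ref{lem} we have $t^2=a^2/4+\log m+(\log m)^2/a^2$. For fixed $u$, moving from $(q,A)$ to the arguments in the numerator changes $t^2/2$ by $\bar\sigma x+\sigma u+o(1)$. It changes $a$ and $B(\sigma)$ by factors $1+o(1)$. So Lemma~\ref{lem}(iii) gives $k_x(u)\to e^{-(1-\sigma_0)x-\sigma_0u}$.

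The functions $k_x$ are convex, so their derivatives converge too. The tangent at $u=-(1-\sigma_0)x/\sigma_0$ gives, uniformly in $u$,
\begin{equation}\label{eq:k}
k_x(u)\ge\bigl(1-(1-\sigma_0)x-\sigma_0u-o(1)(1+|u|)\bigr)_+.
\end{equation}

\paragraph{Case 4: $t\to\infty$ and $\beta<\infty$.}
The main point is that the pulse amplitudes carry almost no information. Let $J=I(V;Y\mid S)$. Since $I\le H(S)+J$, the Gaussian capacity bound gives
\begin{equation}\label{eq:J}
0\le h-H(S)\le\Delta+J,\qquad J\le\tfrac p2\log(1+\E[V^2]/p)=O(q\log\ell).
\end{equation}
By Lemma~\ref{lem}(iii), $\bar\sigma\Delta/q=O(\varphi(t)/t)\to0$. In particular $\Delta=o(qA)$, so $H(S)\sim h$ and $p\sim2q$.

Fix $x_\pm$ with $e^{x_\pm}>2\lambda_\pm$. Eventually $\nu_\pm/(qe^{x_\pm})$ has mass at most one, so Jensen's inequality and $\Psi(0)=0$ give
\[
\E[\Psi(R_\pm)]\ge\frac1{qe^{x_\pm}}\int K(qe^{x_\pm},v)\dd\nu_\pm(v).
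\]
With $\xi=\frac12\bar\sigma(V^2-A^2)$, the bound \eqref{eq:equiv} becomes
\begin{equation}\label{eq:case4}
\Delta/\Lambda\ge(1-o(1))\,\E'[k_{x_S}(\xi)].
\end{equation}
Since $\Delta\le2\Lambda$, \eqref{eq:k} shows that $\E'[\xi_-]=O(1)$. By \eqref{eq:budget} and \eqref{eq:J}, $\E'[\xi]=O(1+\bar\sigma\log\ell)$. Consequently
\[
\E'\bigl||V|-A\bigr|\le\frac{2\,\E'|\xi|}{\bar\sigma A}=O\Bigl(\frac1t+\frac{\log\ell}A\Bigr)\to0.
\]

Fix $\epsilon\in(0,1)$ and let $r(y)=(1-\epsilon)\varphi(y)+\frac\epsilon2e^{-|y|}$. Using the first component for $|w|\le1$ and the second otherwise, we get $D(w+Z\,\|\,r)\le-\log(1-\epsilon)+c_\epsilon|w|$. Apply Fact~\ref{fact}(i) to $SY-A$, conditionally on $S=\pm1$. This gives $J/p\le-\log(1-\epsilon)+o(1)$ for every $\epsilon$, so $J=o(p)$.

Returning to \eqref{eq:budget} and \eqref{eq:J}, we find that $\E'[\xi]\to-(1-\sigma_0)\beta\delta$ and $\E'|\xi|=O(1)$. Insert \eqref{eq:k} into \eqref{eq:case4}, pass to the limit, and let $e^{x_\pm}\downarrow2\lambda_\pm$. We obtain
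\begin{equation}\label{eq:asym4}
\liminf\Delta/\Lambda\ge1+(1-\sigma_0)(\sigma_0\beta-1)\delta=1+(\alpha(\beta)-1)\delta\ge1.
\end{equation}

\paragraph{Case 5: $\beta=\infty$.}
Now $A$ may be arbitrarily large in terms of $h$, and the outer atoms must be taken into account. Let $\theta=\ell/A^2\to0$ and $\epsilon=q/A^2=o(\theta q)$. The error probability $P_e$ of the maximum a posteriori estimate of $V$ satisfies
\begin{equation}\label{eq:Pe}
P_e\le H(V\mid Y)\le\Delta\le24\sqrt q\,e^{-A^2/8}/A=O(\epsilon^3).
\end{equation}

\emph{Removing light atoms.} Call an atom of $V$ \emph{heavy} if its probability is at least $\epsilon^5$, and \emph{light} otherwise. The probability that $V$ is light, is estimated correctly, and has $|Y|\le\epsilon^{-2}$ is at most $2\epsilon^3$. Also $\Pr\{|Y|>\epsilon^{-2}\}\le\epsilon^3$, because $\E[Y^2]\le1/\epsilon$. So the light atoms have total probability $p_*=O(\epsilon^3)$.

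Let $v_0=0$. List the positive heavy atoms as $v_1,v_2,\dots$ and the negative ones as $v_{-1},v_{-2},\dots$, each in order of \emph{nonincreasing probability}. Let $p_j$ be the probability of $v_j$, with $p_j=0$ past the end of a list. Let $\tilde V$ be $V$ with all light atoms merged into one symbol. Then $I\le H(\tilde V)+\frac12p_*\log(1+\E[V^2]/p_*)$, so
\begin{equation}\label{eq:heavy}
\sum_jp_j=1-O(\epsilon^3),\qquad \sum_jp_j\log\frac1{p_j}\ge h-O(\epsilon^2).
\end{equation}

\emph{Separating heavy atoms.} Suppose that two atoms of probability at least $m$ lie at distance $u\le A$. Then $P_e\ge2mQ(u/2)\ge cme^{-u^2/8}/A$. For small $q$, \eqref{eq:Pe} gives $u^2\ge A^2-8\log\frac1m$, and hence $u\ge A-\frac8A\log\frac1m$.

Put $L_j=\log(1/p_j)$, which is $o(A^2)$ uniformly over heavy atoms. The points $0,v_1,\dots,v_j$ are at mutual distance at least $A_j=A-8L_j/A$, and $A_j>|\mu|$. Thus
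\[
\sum_{i=1}^j(v_i-\mu)^2\ge\sum_{i=1}^j(iA_j-\mu)^2\ge\sum_{i=1}^j\bigl((iA-\mu)^2-32i^2L_j\bigr).
\]
We use this for $j\ge2$, and likewise on the negative side. For $j=\pm1$ we keep the exact differences
\[
z_\pm=(v_{\pm1}-\mu)^2-(\pm A-\mu)^2=(v_{\pm1}^2-A^2)(1+O(q)),
\]
with $z_\pm=0$ if the corresponding list is empty. Let $\omega(x)=x\log(e/x)$. By concavity, $(p_j-p_{j+1})L_j\le\omega(p_j)-\omega(p_{j+1})$. Multiplying the $j$th bound by $p_j-p_{j+1}$ and summing by parts on each side, we obtain
\begin{equation}\label{eq:power}
s\ge\sum_jp_j(v_j-\mu)^2\ge\sum_jp_j(jA-\mu)^2+\sum_\pm(p_{\pm1}-p_{\pm2})z_\pm-64\sum_{|j|\ge2}j^2\omega(p_j).
\end{equation}

\emph{Comparing with a Gibbs distribution.} Let $P'_j=e^{-\theta(jA-\mu)^2}/\Theta$. By Poisson summation, $\sum_je^{-\ell(j-y)^2}$ is a cosine series in $y$ with positive coefficients. It is therefore largest at $y=0$, so $\sum_jP'_j\le1$. Define
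\[
d_j=p_j\log(p_j/P'_j)-p_j+P'_j\ge0.
\]
Combining \eqref{eq:heavy} and \eqref{eq:power} with the identity $h=\theta s+\log\Theta$ gives
\[
\sum_jd_j+\theta\sum_\pm(p_{\pm1}-p_{\pm2})z_\pm\le64\,\theta\sum_{|j|\ge2}j^2\omega(p_j)+o(\theta q).
\]
By \eqref{eq:basic}, $P'_j=q^{j^2(1+O(q))}/\Theta$ for $j\ne0$. On the right, the terms with $p_j\le q^{j^2/2}$ total $O(\theta\ell q^2)=o(\theta q)$. Any other index with $|j|\ge2$ has $d_j\ge j^2\ell p_j/4$, so its term $64j^2\ell p_j(1+L_j)/A^2$ is at most $d_j/2$. Therefore
\begin{equation}\label{eq:gibbs}
\tfrac12\sum_jd_j+\theta\sum_\pm(p_{\pm1}-p_{\pm2})z_\pm\le o(\theta q).
\end{equation}

\emph{The two main pulses.} Keep only the atoms $v_{\pm1}$ in \eqref{eq:equiv}. Since $\Psi$ is increasing and concave, $K(m,a)\ge\min\{1,m/q\}K(q,a)$. Using \eqref{eq:k} with $x=0$ and $\sigma_0=\frac12$, we get
\begin{equation}\label{eq:last}
\frac\Delta\Lambda\ge\frac{1-p}2\sum_\pm\min\Bigl\{1,\frac{p_{\pm1}}q\Bigr\}\Bigl(1-\frac{z_\pm}8-o(1)(1+|z_\pm|)\Bigr)_+.
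\end{equation}
As $\Delta\le2\Lambda$ and $p_{\pm1}\le3q$, this implies $p_{\pm1}z_\pm\ge-cq$. Then \eqref{eq:gibbs} gives $\sum_jd_j=O(\theta q)=o(q)$, so $p_{\pm1}\sim q$ and $p_{\pm2}=o(q)$. Hence $z_\pm$ are bounded below. By \eqref{eq:gibbs} again, they are bounded above and $z_++z_-\le o(1)$. Now \eqref{eq:last} yields $\Delta\ge(1-o(1))\Lambda$, which completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\section{Discussion and Conclusion}\label{sec:conc}

We found the gap between $C_H(h,\snr)$ and $\min\{h,C(\snr)\}$, with its leading constant, as $h\to0$ and uniformly in the SNR. The discrete Gaussian attains this gap asymptotically. We do not claim that it is exactly optimal at any fixed $h$.

The proof also constrains the true optimizers. Suppose that $\beta\notin\{0,1\}$ and that $X$ is feasible with $\Delta(X)\sim\Delta^*$. For finite $\beta$ we have $\alpha(\beta)>1$, so \eqref{eq:asym2} and \eqref{eq:asym4} force $\delta\to0$. For $\beta=\infty$, Case~5 gives $p_{\pm1}\sim q$. In either case, $X$ puts probability $(1+o(1))q$ on each side of its main atom. Binary inputs therefore miss the optimal gap by a factor bounded away from one in these regimes.

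There is also an interpretation in terms of the minimum mean squared error (MMSE). It was suggested in \cite{GST25} that a good input should have an MMSE curve that falls sharply at the operating SNR. By Theorem~\ref{thm:main}, $I(X_h,2\beta h)/h\to\min\{\beta,1\}$. Concavity and the I-MMSE relation \cite{GSV05} then show that the MMSE of $X_h$ at SNR $2\beta h$ tends to $1$ for $\beta<1$ and to $0$ for $\beta>1$. So at small entropy, one curve with a sharp fall at $2h$ is asymptotically optimal for every operating SNR.

We leave two questions open. The first is the rate of convergence in Theorem~\ref{thm:opt}, which our subsequence argument does not give. The second concerns the opposite corner, where $h$ and $\snr$ tend to infinity with $h-C(\snr)$ fixed. Many atoms then overlap at the output, so the single-pulse analysis does not apply, and we do not know whether the discrete Gaussian still minimizes the gap asymptotically.

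\end{document}
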